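# When does the Gini portfolio win? Exact risk of unthresholded Gini, Kendall and sample covariance portfolios in a factor model

Claude

*Autonomous unpublished manuscript*

**Public summary**

- For elliptical returns whose scatter matrix has effective rank at least $r>1$, the population Gini matrix raises the minimum portfolio risk by a factor of at most $1+1/\{4r(r-1)\}$. The bound is sharp for integer $r$.
- In a normal scale mixture factor model with many assets and many more observations, the sample Gini portfolio has a finite limiting relative risk at every tail index $\alpha>0$. If factor risk is diversifiable, the limit is $\max(1,1/\alpha)$.
- In the regimes studied, the Gini portfolio can asymptotically beat both the sample covariance and Kendall portfolios, but only when there is a pervasive factor.

**Abstract:** The Gini covariance matrix has been proposed as a substitute for the covariance matrix in minimum variance portfolios, although the two are not proportional. This paper determines what the substitution costs and when it pays. For elliptical returns, we bound the population loss in terms of the effective rank. We then consider $N\to\infty$ assets and $T>N$ observations from a normal scale mixture factor model, with $\log T$ small relative to the effective idiosyncratic dimension. Short sales are allowed and no thresholding is applied. We obtain the exact limiting out-of-sample risk of the Gini, spatial Kendall and sample covariance portfolios in two regimes. When $N/T\to0$, the formula covers every positive tail index, including those for which the population Gini matrix does not exist. When $N/T\to c\in(0,1)$ and factor risk is diversifiable, it covers every mixing distribution. Without factors, Gini never beats Kendall in these limits. With one diversifiable factor of small variance share $\rho$ and Student $t_\nu$ returns, Gini beats both competitors in the proportional regime if $\nu\rho^2$ is fixed in $(5/3,7)$.

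**Keywords:** elliptical distribution; factor model; Gini covariance matrix; out-of-sample risk; regular variation

**2020 Mathematics Subject Classification:** 91G10; 62H12; 60B20

## 1 Introduction

The minimum variance rule of Markowitz [1] converts a positive definite matrix $M$ into the portfolio

$$w(M)=\frac{M^{-1}\mathbf 1}{\mathbf 1^\top M^{-1}\mathbf 1}.\tag{1}$$

The correct input is the scatter matrix $\Sigma$ of the returns. Zhu and Shu [2] use instead an estimate of the Gini covariance matrix (GCM) of Dang et al. [3]. They report better empirical performance than with either the sample covariance or Kendall's $\tau$ matrix. Their theory rests on the fact that the GCM and $\Sigma$ have the same eigenvectors.

Formula (1), however, also uses the eigenvalues, which the GCM distorts. Moreover, the GCM lies between its two competitors: it discounts large observations more than one does and less than the other. Can this intermediate choice really give a less risky portfolio than both, and if so, when?

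We answer the question for the unthresholded estimators by calculating their limiting risks. The answer turns on pervasive factors. Dividing by the distance between two return vectors removes part of the common volatility, which helps. When factors are present, it also makes the weight of each observation depend on its factor scores, which hurts. The balance can favor the GCM. The calculation also shows that the Gini portfolio survives when the GCM itself ceases to exist. With diversifiable factors and $N/T\to0$, a tail index $\alpha<1$ costs exactly a factor $1/\alpha$.

The closest earlier results are those of El Karoui [4, 5], who treats the sample covariance portfolio under elliptical returns with $N/T\to c\in(0,1)$. The sample covariance case of Theorem 2 is in substance his. Yang et al. [6] analyze a shrinkage Tyler portfolio, and Fonseca [7] studies sample covariance regret for tail indices in $(2,4)$. Refs. [8, 9] give error rates for structured estimators in elliptical factor models, and Wu [10] studies the limiting spectrum of the spatial Kendall matrix. To our knowledge, exact risk limits have not been obtained for the Gini or spatial Kendall portfolios, nor for the sample covariance portfolio with infinite variance and $N/T\to0$. At the population level, the known comparisons of Kendall's matrix with $\Sigma$ involve logarithms of the dimension [11] or near-isotropy [12]. Proposition 1 needs neither and has a sharp constant at integer effective ranks.

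Section 2 defines the estimators and the loss. Section 3 gives the risk formulas, and Section 4 ranks the portfolios. Section 5 concludes. All proofs are in the Supporting information below.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The eigenvalues of $\Sigma$ are $\lambda_1\ge\cdots\ge\lambda_N>0$. A prime on a random variable denotes an independent copy, and $C$ is a constant that may change between lines. Limits of random quantities are in probability. The function

$$\psi(x)=\frac{x}{1+x}$$

is also applied to positive semidefinite matrices, on which it preserves $\preceq$.

## 2 Methodology

### 2.1 Background on portfolio risk and elliptical distribution

Let $y=\mu+\Sigma^{1/2}\varepsilon\in\mathbb R^N$, where $N\ge2$ and $\varepsilon$ is spherically symmetric and almost surely nonzero.

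**Definition 1.** (Relative risk) For $M\succ0$, put

$$\mathcal R(M)=\frac{w(M)^\top\Sigma\,w(M)}{w(\Sigma)^\top\Sigma\,w(\Sigma)}.$$

When variances exist, this is a ratio of out-of-sample variances. In general, the centered return of $w(M)$ is distributed as $\sqrt{\mathcal R(M)}$ times that of $w(\Sigma)$, so the ratio is meaningful without moments.

Set $e=\Sigma^{-1/2}\mathbf 1/\|\Sigma^{-1/2}\mathbf 1\|$ and $S=\Sigma^{-1/2}M\Sigma^{-1/2}$. Then

$$\mathcal R(M)=\|x(S)\|^2,\qquad x(S)=\frac{S^{-1}e}{e^\top S^{-1}e}=\arg\min_{e^\top x=1}x^\top Sx.\tag{2}$$

We write $e_j\ge0$ for the coordinate of $e$ along the $j$th eigenvector of $\Sigma$.

### 2.2 Gini covariance matrix and its competitors

**Definition 2.** (Pairwise scatter matrices) For $0\le\beta\le2$, put

$$G_\beta=\mathbb E\frac{(y-y')(y-y')^\top}{\|y-y'\|^\beta},\qquad
\widetilde G_\beta=\frac{2}{T(T-1)}\sum_{t<s}\frac{(y_t-y_s)(y_t-y_s)^\top}{\|y_t-y_s\|^\beta}.$$

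The values $\beta=0,1,2$ give twice the covariance matrix, the GCM and the spatial Kendall matrix. The population matrix requires $\mathbb E\|y\|^{2-\beta}<\infty$. The sample matrix needs no moment condition.

**Remark 1.** Let $\Pi$ project onto the leading eigenvectors of $\widetilde G_1$. With threshold zero, Algorithm 1 of Ref. [2] produces $\Pi\widetilde G_1\Pi+(I-\Pi)\widetilde G_1(I-\Pi)=\widetilde G_1$. Its output is then $w(\widetilde G_1)$ for any chosen number of factors. This is the portfolio studied here.

## 3 Theoretical analysis

The sample results use the following assumptions, with $N\to\infty$ and $T>N$.

**Assumption 1.** The returns $y_t=\mu+\xi_t\Sigma^{1/2}z_t$ are i.i.d., where $z_t\sim\mathcal N(0,I_N)$ and $\xi_t>0$ is independent of $z_t$. The law of $\xi_t$ does not depend on $N$.

**Assumption 2.** Normalize $\operatorname{tr}\Sigma=1$. For a fixed $m\ge0$, we have $\lambda_j\to\rho_j>0$ for $1\le j\le m$, with $\rho_0:=1-\sum_{j=1}^m\rho_j>0$. Also, $\lambda_{m+1}\log T\to0$.

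**Assumption 3.** We have $e_j^2\to p_j$ for $1\le j\le m$. Put $p_0=1-\sum_{j=1}^mp_j$.

Assumption 1 includes the normal law and all Student laws. Suppose that $\Sigma\propto LL^\top+\Sigma_\epsilon$, with pervasive loadings and bounded idiosyncratic eigenvalues as in Ref. [2]. Then Assumptions 2 and 3 hold along subsequences whenever $\log T=o(N)$.

The number $\rho_j$ is the share of factor $j$ in total asset variance, and $p_j$ is its share in the variance of the optimal portfolio. We call factor risk *diversifiable* if $p_0=1$. Since $e_j^2\le N/(\lambda_j\mathbf 1^\top\Sigma^{-1}\mathbf 1)$, this holds whenever the minimum variance is negligible relative to the average asset variance.

The first result needs none of the three assumptions.

**Proposition 1.** Let $y$ be as in Section 2.1, and consider those $\beta$ for which $G_\beta$ exists.

(i) $\mathcal R(G_\beta)$ is nondecreasing in $\beta$.

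(ii) If $\operatorname{tr}\Sigma/\lambda_1\ge r>\beta$, then a positive multiple of $G_\beta$ lies between $(1-\beta/r)\Sigma$ and $\Sigma$, and

$$\mathcal R(G_\beta)\le1+\frac{\beta^2}{4r(r-\beta)}.\tag{3}$$

For integer $r$, the right side is the supremum over all $N$ and all such $\Sigma$. The bound also holds when both minimizations are restricted to a nonempty closed convex set of portfolios, such as the long-only set.

At effective rank 3, for example, the worst excess risk is $1/24$ for Gini and $1/3$ for Kendall.

For the sample results, let $g=(g_0,\ldots,g_m)^\top$ be standard normal and independent of $\xi$. Define

$$Q=\rho_0+\sum_{j=1}^m\rho_jg_j^2,\qquad a_j(\gamma)=\frac{\mathbb E[g_j^2Q^{-\gamma/2}]}{\mathbb E[Q^{-\gamma/2}]},$$

so that $a_0(\gamma)=1$, and put

$$H(\gamma)=\Big(\sum_{j=0}^m\frac{p_j}{a_j(\gamma)}\Big)^{-1},\qquad B(\gamma)=H(\gamma)^2\sum_{j=0}^m\frac{p_j}{a_j(\gamma)^2}.$$

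We say that $\xi$ has *tail index* $\alpha$ if $\mathbb P(\xi>x)$ is regularly varying with index $-\alpha$.

**Theorem 1.** Let Assumptions 1–3 hold and let $N/T\to0$. If $\mathbb E\xi^{2-\beta}<\infty$, put $\kappa=1$. Otherwise, suppose that $\xi$ has tail index $\alpha>0$ and put $\kappa=\alpha/(2-\beta)\in(0,1]$. Then

$$\mathcal R(\widetilde G_\beta)\to B(\kappa\beta)+\Big(\frac1\kappa-1\Big)H(\kappa\beta).\tag{4}$$

In particular, the limit is $1/\kappa$ when $p_0=1$.

The first term in (4) is the cost of eigenvalue distortion. The second is an estimation error that persists although $T/N\to\infty$. Heavy tails also change the exponent in the first term. At tail index $\alpha<1$, the Gini portfolio carries the distortion $B(\alpha)$ rather than $B(1)$.

For proportional dimensions, define

$$D^2=\rho_0(\xi^2+\xi'^2)+\sum_{j=1}^m\rho_j(\xi g_j-\xi'g_j')^2,\qquad
\omega_\beta=\xi^2\,\mathbb E[D^{-\beta}\mid\xi,g].\tag{5}$$

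The variable $\omega_\beta\in(0,\infty)$ is the effective weight of one observation.

**Theorem 2.** Let Assumptions 1–3 hold with $p_0=1$, and let $N/T\to c\in(0,1)$. Put $U_\beta=\psi(\theta_\beta\omega_\beta)$, where $\theta_\beta>0$ is the unique solution of $\mathbb EU_\beta=c$. Then, for every law of $\xi$,

$$\mathcal R(\widetilde G_\beta)\to\Phi_\beta:=\frac{1}{1-c-\operatorname{Var}(U_\beta)/c}.\tag{6}$$

Thus the best estimator in this regime is the one whose transformed weights $U_\beta$ vary least.

## 4 Portfolio analysis

Table 1 specializes Theorem 1 to diversifiable factors.

**Table 1.** Limiting relative risk when $N/T\to0$ and $p_0=1$.

| Tail index | Sample covariance | Gini | Kendall |
|---|---|---|---|
| $\alpha\ge2$ | $1$ | $1$ | $1$ |
| $1\le\alpha<2$ | $2/\alpha$ | $1$ | $1$ |
| $0<\alpha<1$ | $2/\alpha$ | $1/\alpha$ | $1$ |

Say that one portfolio *beats* another if its limiting relative risk is strictly smaller. Gini never beats Kendall in Table 1. It can do so when the sample is shorter or factor risk is not diversifiable.

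**Theorem 3.** Let Assumptions 1–3 hold. In (i)–(iii), suppose that $p_0=1$ and $N/T\to c\in(0,1)$.

(i) If $m=0$ and $\xi$ is not constant, then $\Phi_\beta$ is strictly decreasing in $\beta$. If $m=0$ and $\xi$ is constant, all the $\Phi_\beta$ coincide.

(ii) If $m=1$ and the returns are normal, then $\Phi_\beta$ is strictly increasing in $\beta$.

(iii) Let $m=1$ and $\rho_1=\rho$, and let the returns be Student $t_\nu$ with $\nu=\ell/\rho^2$. For fixed $c$ and $\ell>0$, as $\rho\to0$,

$$\Phi_\beta=\frac1{1-c}+\frac{c\rho^2}{8}\Big\{\frac{(4-\beta)^2}{\ell}+\beta^2\Big\}+o(\rho^2).\tag{7}$$

Hence, for all sufficiently small $\rho$, the best of the three portfolios is Kendall if $\ell<5/3$, Gini if $5/3<\ell<7$, and the sample covariance if $\ell>7$.

(iv) Let $N/T\to0$ and $0<p_0<1$. Then $1<B(1)\le1+\rho_1^2/\{4(1-\rho_1)\}$. If $\xi$ has tail index $\alpha$ with $1\le\alpha<2/B(1)$, Gini beats both competitors.

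The two terms in braces in (7) are the costs of common volatility and of factor-dependent weights. The margins there are small, of order $\rho^2$.

Part (iv) applies, for instance, when the assets have nearly equal market loadings. If $\Sigma\propto ll^\top+I$ with $l=\mathbf 1+d$, $d\perp\mathbf 1$ and $\|d\|=1$, then $\rho_1=p_0=1/2$. In this model Gini beats both competitors for every $1\le\alpha<16/9$.

## 5 Conclusions

The Gini portfolio can be asymptotically less risky than both the sample covariance and Kendall portfolios. In both regimes studied, this requires a pervasive factor. The population bias of the Gini portfolio never exceeds that of Kendall's, and its relative risk stays bounded at every positive tail index. The sample theorems do not cover positive thresholds, $N\ge T$ or short-sale constraints. They therefore establish a mechanism for the ranking reported in Ref. [2], but do not account for that particular experiment.

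## Supporting information

### S1 Lemmas

The first lemma is a version of the classical single-crossing criterion [13].

**Lemma S1.** Let $V$ be a nonconstant real random variable. Let $f_1,f_2$ be positive functions on its range, with $f_1$ nondecreasing and $f_2/f_1$ strictly increasing. Let $\varphi$ be strictly increasing, and let $\theta_1,\theta_2>0$. If the variables $Y_i=\varphi(\theta_if_i(V))$ are bounded and have equal means, then $\mathbb EY_1^2<\mathbb EY_2^2$.

*Proof.* The difference $Y_2-Y_1$ has the sign of the strictly increasing function $\theta_2f_2/(\theta_1f_1)-1$ of $V$. Its positive and negative parts have the same nonzero mean, and the positive part is carried by larger values of $V$. Since $Y_1+Y_2$ is strictly increasing in $V$, we get $\mathbb E(Y_2-Y_1)(Y_1+Y_2)>0$. ∎

The next lemma is a dual form of the deterministic equivalents known for minimum-norm regression [14]. In that setting, a constant analogous to $1/\kappa$ arises for power-law spectra [15]. We prove the version needed here, which has no bound on $\|W\|$ or $T/n$.

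**Lemma S2.** Fix $K\ge1$. Let $W\succeq0$ be a deterministic $T\times T$ matrix, let $P=\psi(W)$, and let $b\in\mathbb R^T$. Suppose that

$$\operatorname{tr}P=n,\qquad\Delta:=\operatorname{tr}(P-P^2)\ge n/K,\qquad b^\top Pb\le Kn.$$

Let $X$ be $T\times n$ with independent standard normal entries, and let $\hat v$ minimize $\mathcal L(v)=(b+Xv)^\top W(b+Xv)$. As $n\to\infty$, uniformly over such $(T,W,b)$,

$$\mathcal L(\hat v)=b^\top Pb+o_p(n),\qquad\|\hat v\|^2=b^\top P^2b/\Delta+o_p(1).$$

Moreover, $X^\top WX\succeq c_KnI$ with probability tending to one, for some $c_K>0$.

*Proof.* We have $\mathcal L(v)=\max_q\{2q^\top(b+Xv)-q^\top W^+q\}$, where $q$ runs over the range of $W$. For independent standard normal vectors $\zeta\in\mathbb R^T$ and $h\in\mathbb R^n$, put

$$\mathcal L_0(v)=\max_q\{2q^\top(b+\|v\|\zeta)+2\|q\|h^\top v-q^\top W^+q\}.$$

The Gaussian min-max theorem [16, Theorem 3] gives, for every compact set $\mathcal V$ and real $a$,

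$$\mathbb P(\min_{\mathcal V}\mathcal L<a)\le2\,\mathbb P(\min_{\mathcal V}\mathcal L_0\le a).$$

If $\mathcal V$ is also convex, it gives $\mathbb P(\min_{\mathcal V}\mathcal L>a)\le2\,\mathbb P(\min_{\mathcal V}\mathcal L_0\ge a)$. The theorem is stated for $q$ in a compact set. It applies here by taking increasing balls, because the maximizers are almost surely bounded over $v\in\mathcal V$.

On the sphere $\|v\|=r$, the function $\mathcal L_0$ is smallest at $v=-rh/\|h\|$. Use $-2r\|h\|\|q\|=\sup_{s>0}\{-\|q\|^2/s-sr^2\|h\|^2\}$ and maximize over $q$. This gives

$$\min_{\|v\|=r}\mathcal L_0(v)=\sup_{s>0}f_r(s),\qquad f_r(s)=(b+r\zeta)^\top sW(sI+W)^{-1}(b+r\zeta)-sr^2\|h\|^2.$$

Put $r_*^2=b^\top P^2b/\Delta\le K^2$. By Chebyshev's inequality, uniformly for $r\le K+2$,

$$f_r(1)=b^\top Pb+o_p(n),\qquad f_r'(1)=\Delta(r_*^2-r^2)+o_p(n).$$

Each $f_r$ is concave. For $s\ge1/2$ we have $2W^2(sI+W)^{-3}\preceq16P$. Hence $f_r''\ge-C_Kn$ on that interval for all $r\le K+2$, with probability tending to one.

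Fix $\epsilon\in(0,1]$. At $r^2=r_*^2+\epsilon$, the derivative $f_r'(1)$ is negative with probability tending to one. Concavity then gives

$$\sup_{s>0}f_r(s)\le f_r(1)-f_r'(1)\le b^\top Pb+\epsilon n+o_p(n).$$

For every $r$, the supremum is at least $f_r(1)$. Since $\epsilon$ is arbitrary, the minimum of $\mathcal L$ over the ball of radius $K+2$ is $b^\top Pb+o_p(n)$.

If $|r^2-r_*^2|\ge\epsilon$, move $s$ from 1 by a small multiple of $\epsilon$ in the direction of $f_r'(1)$. This gives $\sup f_r\ge b^\top Pb+2c_K\epsilon^2n-o_p(n)$, and the lower bound transfers to $\mathcal L$ on the corresponding compact part of the ball. So the minimizer over the ball satisfies $|\|v\|^2-r_*^2|<\epsilon$ with probability tending to one. It is then interior, and equals $\hat v$ by convexity. The same lower bound with $b=0$ and $r=1$ proves the last assertion. ∎

Now impose Assumptions 1–3. Choose an orthonormal basis whose vectors $1,\ldots,m$ are the leading eigenvectors of $\Sigma$, and choose vector $0$ so that $e$ lies in the span of vectors $0,\ldots,m$. Then $e=(\bar e,0)$, and the signs can be chosen so that $\bar e\to(\sqrt{p_0},\ldots,\sqrt{p_m})^\top$.

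In this basis, write the matrix with rows $z_t^\top$ as $Z=(F,X)$. The rows of $F$ are $g_t^\top=(g_{t0},\ldots,g_{tm})$, and $X$ has $n=N-m-1$ columns. Let $D_{ts}$ and $\omega_t$ be the quantities (5) evaluated at the observations. Define the symmetric matrix $W$ by

$$\phi^\top W\phi=\frac1T\sum_{t<s}D_{ts}^{-\beta}(\xi_t\phi_t-\xi_s\phi_s)^2.\tag{8}$$

This matrix has rank $T-1>n$. It is independent of $X$ and of the column $F_0=(g_{t0})_{t\le T}$. Choose $\hat\theta>0$ so that $P=\psi(\hat\theta W)$ has trace $n$, and set

$$A_1=F^\top PF/n,\qquad A_2=F^\top P^2F/n,\qquad\delta=\operatorname{tr}(P-P^2)/n.$$

**Lemma S3.** If $\|A_1\|+\|A_1^{-1}\|+\delta^{-1}=O_p(1)$, then

$$\mathcal R(\widetilde G_\beta)=\|u_*\|^2+\frac{u_*^\top A_2u_*}{\delta}+o_p(1),\qquad u_*=\frac{A_1^{-1}\bar e}{\bar e^\top A_1^{-1}\bar e}.$$

*Proof.* We have

$$\|y_t-y_s\|^2=\sum_{j=1}^m\lambda_j(\xi_tg_{tj}-\xi_sg_{sj})^2+(\xi_t^2+\xi_s^2)\chi_{ts},$$

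where $\chi_{ts}$ is distributed as a sum of independent $\chi_1^2$ variables with weights $\lambda_j$, $j>m$. Its mean tends to $\rho_0$. For $\epsilon\le1$, Bernstein's inequality bounds the probability of a deviation of size $\epsilon$ by $2\exp\{-\epsilon^2/(C\lambda_{m+1})\}$. A union bound and Assumption 2 give

$$\max_{t<s}\big|\|y_t-y_s\|/D_{ts}-1\big|\to0.$$

Therefore some positive multiple $S$ of $\Sigma^{-1/2}\widetilde G_\beta\Sigma^{-1/2}$ satisfies

$$(1-\epsilon_N)S_0\preceq S\preceq(1+\epsilon_N)S_0,\qquad S_0=\hat\theta Z^\top WZ/n,\quad\epsilon_N=o_p(1).\tag{9}$$

Put $M=\hat\theta X^\top WX/n$ and $V=-(X^\top WX)^{-1}X^\top WF$. Completing the square writes the quadratic form of $S_0$ at $(u,v)$ as

$$u^\top\widehat Au+(v-Vu)^\top M(v-Vu),$$

where $\widehat A$ is a Schur complement. Condition on $F$ and the $\xi_t$, and apply Lemma S2 to $\hat\theta W$ and $b=Fu$. Polarization over finitely many $u$ gives

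$$\widehat A=A_1+o_p(1),\qquad V^\top V=A_2/\delta+o_p(1),\qquad\|M^{-1}\|=O_p(1).$$

Thus $x_0=x(S_0)$ equals $(\hat u,V\hat u)$ with $\hat u=u_*+o_p(1)$, and $\|x_0\|^2$ has the asserted expansion. Also, $\|S_0^{-1}\|$ and $x_0^\top S_0x_0$ are $O_p(1)$.

Finally, for $x=x(S)$, optimality and (9) give

$$(x-x_0)^\top S_0(x-x_0)=x^\top S_0x-x_0^\top S_0x_0\le\frac{2\epsilon_N}{1-\epsilon_N}x_0^\top S_0x_0.$$

Hence $\|x-x_0\|\to0$, and (2) completes the proof. ∎

Put $\eta=\xi^{2-\beta}$, $\omega=\omega_\beta$, $\Omega=\operatorname{diag}(\omega_t)$ and $\Gamma(\gamma)=\operatorname{diag}(a_0(\gamma),\ldots,a_m(\gamma))$.

**Lemma S4.** The following statements hold without moment conditions.

(a) We have $\omega\le C\eta$ and $\eta\le C(1+\|g\|^2)(1+\omega)$. For fixed $g$, $\omega/\eta\to Q^{-\beta/2}$ as $\xi\to\infty$.

(b) For $t\ne s$, $|W_{ts}|\le C\sqrt{\eta_t\eta_s}/T$. Also, $\max_t|W_{tt}-\omega_t|/(1+\omega_t)\to0$.

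(c) Let $W_K$ retain only the pairs in (8) with $\eta_t,\eta_s\le K$. Then $\psi(\theta W)\succeq\theta W_K/(1+CK\theta)$ for all $\theta>0$, and

$$\frac{F^\top W_KF}{T}\to J_K\Gamma(\beta),\qquad J_K=\tfrac12\,\mathbb E\big[(\xi^2+\xi'^2)^{1-\beta/2};\ \eta,\eta'\le K\big]\,\mathbb EQ^{-\beta/2}.$$

If $\mathbb E\eta<\infty$, the convergence also holds for $K=\infty$.

*Proof.* (a) We have $\omega/\eta=\mathbb E[(\xi/D)^\beta\mid\xi,g]$ and $\xi/D\le\rho_0^{-1/2}$. This gives the first bound and, by dominated convergence, the limit. If $\xi\ge1$, then $D^2/\xi^2\le C(1+\|g\|^2)$ on a fixed event of positive probability on which $\xi'$ and $g'$ are bounded. So $\eta\le C(1+\|g\|^2)\omega$ in that case. If $\xi<1$, then $\eta\le1$.

(b) The first claim follows from $D_{ts}^2\ge2\rho_0\xi_t\xi_s$. Given $(\xi_t,g_t)$, the summands of $W_{tt}/\eta_t=T^{-1}\sum_{s\ne t}(\xi_t/D_{ts})^\beta$ are bounded and independent. Hoeffding's inequality gives $\max_t|W_{tt}-\omega_t|/\eta_t=O_p(\sqrt{\log T/T})$. Combine this with (a) and $\max_t\|g_t\|^2=O_p(\log T)$.

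(c) The inequality follows from $W_K\preceq W$ and $W_K\preceq2\operatorname{diag}(W_K)\preceq CKI$. Given $\xi$ and $\xi'$, the vector $\xi g-\xi'g'$ has the law of $(\xi^2+\xi'^2)^{1/2}g$. The limit is then the law of large numbers for U-statistics. ∎

We will also use a standard fact about concave functions. If random differentiable concave functions converge pointwise in probability on $(0,\infty)$ to a deterministic differentiable function, then they and their derivatives converge locally uniformly in probability.

### S2 Proof of Proposition 1

Since $G_0\propto\Sigma$, we may take $\beta>0$. The vector $\Sigma^{-1/2}(y-y')$ is spherical and the kernel in Definition 2 is homogeneous. Hence $G_\beta$ is a positive multiple of its value under normality.

Use $q^{-\beta/2}=C\int_0^\infty t^{\beta/2-1}\exp(-tq/2)\,dt$. In the eigenbasis of $\Sigma$, the matrix $\Sigma^{-1/2}G_\beta\Sigma^{-1/2}$ is then diagonal, with entries proportional to

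$$k_i(\beta)=\int_0^\infty\frac{t^{\beta/2-1}\varphi(t)}{1+t\lambda_i}\,dt,\qquad\varphi(t)=\prod_j(1+t\lambda_j)^{-1/2}.\tag{10}$$

For $\beta=2$, this is the representation of Dürre et al. [17]. By (2), $\mathcal R(G_\beta)=\mathbb EY^2/(\mathbb EY)^2$, where $Y=1/k_i(\beta)$ with probability $e_i^2$.

(i) Let $\lambda_i>\lambda_j$. The ratio $k_i/k_j$ is the mean of the strictly decreasing function $(1+t\lambda_j)/(1+t\lambda_i)$ under the normalized integrand of $k_j$. Increasing $\beta$ tilts that density by an increasing power of $t$. So $k_i/k_j$ is less than 1 and strictly decreasing in $\beta$. Now apply Lemma S1 with $V=\lambda_i$ with probability $e_i^2$, and with $Y$ normalized to have mean one. The risk is strictly increasing in $\beta$ unless $V$ is constant, in which case it equals 1.

(ii) Since $N\ge r>\beta$, the function $t^{\beta/2-1}\varphi(t)$ is integrable. Write $\langle\cdot\rangle$ for the mean under its normalization, and put $d_i=\langle\psi(t\lambda_i)\rangle$. Then $k_i\propto1-d_i$. The function $t^{\beta/2}\varphi(t)$ vanishes at $0$ and at $\infty$, and integrating its derivative gives

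$$\sum_id_i=\beta.\tag{11}$$

Concavity of $\psi$ gives $d_i\ge(\lambda_i/\lambda_1)d_1$. Therefore $0\le d_i\le d_1\le\beta/r$, which is the matrix bound.

For a variable $Y$ with values in $[a,b]\subset(0,\infty)$,

$$\mathbb EY^2\le(a+b)\mathbb EY-ab\le\frac{(a+b)^2}{4ab}(\mathbb EY)^2,$$

with equality for a suitable law on $\{a,b\}$. This is the Kantorovich bound, which is also applied to portfolios in Ref. [7]. Taking $a/b=1-\beta/r$ proves (3).

For integer $r$, take $N=r+1$ and eigenvalues $1,\ldots,1,\epsilon$. As $\epsilon\to0$, dominated convergence gives $d_N\to0$, and then (11) gives $d_1\to\beta/r$. Rotating the eigenvectors of $\Sigma$ produces any prescribed weights $e_i^2$, so the bound is approached.

Finally, let $w$ minimize $w^\top G_\beta w$ over a closed convex set $\mathcal C$ of portfolios, and put $a=G_\beta w/(w^\top G_\beta w)$. Then $a^\top v\ge1$ on $\mathcal C$, and $w$ also minimizes the $G_\beta$-form on $\{a^\top v=1\}$. The minimum of the $\Sigma$-form on this hyperplane is at most its minimum on $\mathcal C$. The proof of (3) applies with $a$ in place of $\mathbf 1$. ∎

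### S3 Proof of Theorem 1

We first find deterministic $\theta_N>0$ such that

$$n^{-1}F^\top\psi(x\theta_NW)F\to x^\kappa\,\Gamma(\kappa\beta)\qquad\text{for every }x>0.\tag{12}$$

*Case 1: $\mathbb E\eta<\infty$.* Take $\theta_N=n/(TJ_\infty)\to0$. The inequality $\psi(\theta W)\preceq\theta W$ and Lemma S4(c) give the asymptotic upper bound $x\Gamma(\beta)$. The same lemma gives the asymptotic lower bound $x(J_K/J_\infty)\Gamma(\beta)$. Letting $K\to\infty$ proves (12).

*Case 2: $\mathbb E\eta=\infty$.* Put $\Psi(\theta)=\mathbb E\psi(\theta\eta)$ and $\Lambda(x)=\int_0^x\mathbb P(\eta>s)\,ds$. The function $\Lambda$ is concave. By Karamata's theorem [18, Section 1.5], it is regularly varying with index $1-\kappa$. Two integrations by parts give

$$\Psi(\theta)=2\theta\int_0^\infty\Lambda(x/\theta)(1+x)^{-3}\,dx.$$

Since $\Lambda(x/\theta)\le\max(1,x)\Lambda(1/\theta)$, dominated convergence shows that $\Psi$ is regularly varying at zero with index $\kappa$. Monotone convergence gives $\Psi(\theta)/\theta\to\infty$ as $\theta\to0$. For large $N$, define $\theta_N$ by

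$$T\,\Psi(\theta_N)\,\mathbb EQ^{-\kappa\beta/2}=n.$$

Then $\theta_N\to0$ and $T\theta_N/n\to0$.

We next replace $W$ by $\Omega$. For $K\ge1$, Lemma S4(b) and the Cauchy–Schwarz inequality give

$$\Big|\sum_{t\ne s}W_{ts}\phi_t\phi_s\Big|\le C\Big(\frac1T\sum_t\frac{\eta_t}{\omega_t+K}\Big)\,\phi^\top(\Omega+KI)\phi.$$

By Lemma S4(a), the mean of $\eta/(\omega+K)$ is finite and tends to zero as $K\to\infty$. Lemma S4(b) also controls the diagonal. Hence, for each $\epsilon\in(0,1)$, there is a $K$ such that

$$\pm(W-\Omega)\preceq\epsilon(\Omega+KI)$$

with probability tending to one. On this event, operator monotonicity and scalar concavity of $\psi$ give

$$(1-\epsilon)\psi(\theta\Omega)-\theta KI\preceq\psi(\theta W)\preceq(1+\epsilon)\psi(\theta\Omega)+\theta KI.$$

Since $\theta_N\|F\|^2/n\to0$, it suffices to prove (12) with $\Omega$ in place of $W$.

For fixed $g$, any bounded range of $\eta$ contributes $O(\theta)=o(\Psi(\theta))$ to $\mathbb E[\psi(x\theta\omega)\mid g]$. The limit in Lemma S4(a) and regular variation therefore give

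$$\frac{\mathbb E[\psi(x\theta\omega)\mid g]}{\Psi(\theta)}\to x^\kappa Q^{-\kappa\beta/2}\qquad(\theta\to0).$$

The ratio is at most $\max(1,Cx)$. Consequently, $n^{-1}\sum_t\psi(x\theta_N\omega_t)g_tg_t^\top$ has mean tending to $x^\kappa\Gamma(\kappa\beta)$. Because $\psi^2\le\psi$, its entries have variance $O(1/n)$. This proves (12).

*Conclusion.* Given $W$, the variable $F_0^\top\psi(\theta W)F_0$ has mean $\operatorname{tr}\psi(\theta W)$ and variance at most twice that mean. The $(0,0)$ entry of (12) thus gives $n^{-1}\operatorname{tr}\psi(x\theta_NW)\to x^\kappa$, and so $\hat\theta/\theta_N\to1$.

This trace and the quadratic forms of (12) are concave in $x$, and $x\psi'(x)=\psi(x)-\psi(x)^2$. Convergence of the functions and their derivatives near $x=1$ yields

$$A_1\to\Gamma,\qquad A_1-A_2\to\kappa\Gamma,\qquad\delta\to\kappa,\qquad\text{where }\Gamma=\Gamma(\kappa\beta).$$

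Hence $\|u_*\|^2\to B(\kappa\beta)$ and $u_*^\top A_2u_*\to(1-\kappa)H(\kappa\beta)$. Lemma S3 gives (4). ∎

### S4 Proof of Theorem 2

Fix $\theta>0$ and put $\mathcal E=(I+\theta\Omega)^{-1/2}\,\theta(W-\Omega)\,(I+\theta\Omega)^{-1/2}$. By Lemma S4(a) and (b), its diagonal entries tend to zero uniformly. The squares of its off-diagonal entries sum to at most

$$C\Big\{T^{-1}\sum_t(1+\|g_t\|^2)\Big\}^2=O_p(1).$$

Thus $\|\mathcal E\|_F^2=o_p(T)$. For each $\epsilon>0$, all but $o_p(T)$ eigenvalues of $\mathcal E$ therefore lie in $[-\epsilon,\epsilon]$.

It follows that the quadratic forms of $I+\theta W$ and $I+\theta\Omega$ agree within a factor $1\pm\epsilon$ on a subspace of codimension $o_p(T)$. Both matrices are at least $I$. By the Courant–Fischer theorem, the traces of their inverses differ by at most $C\epsilon T+o_p(T)$. The law of large numbers now gives

$$T^{-1}\operatorname{tr}\psi(\theta W)\to\mathbb E\psi(\theta\omega).$$

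The limit is differentiable and increases strictly from 0 to 1. By concavity, $\hat\theta\to\theta_\beta$ and

$$\delta\to\mathbb E[U_\beta(1-U_\beta)]/c=1-c-\operatorname{Var}(U_\beta)/c>0.$$

We have $\|A_1\|\le\|F\|^2/n=O_p(1)$. Lemma S4(c), with $K$ chosen so that $J_K>0$, gives $\|A_1^{-1}\|=O_p(1)$. The column $F_0$ is independent of $P$ and of the other columns of $F$, so

$$(A_1)_{00}\to1,\qquad(A_1)_{0j}\to0\quad(j\ge1),\qquad(A_2)_{00}=1-\delta+o_p(1).$$

Since $p_0=1$, it follows that $u_*\to(1,0,\ldots,0)^\top$. Lemma S3 gives $\mathcal R(\widetilde G_\beta)=1/\delta+o_p(1)$. ∎

### S5 Proof of Theorem 3

By (6), the numbers $\Phi_\beta$ are ordered in the same way as $\mathbb EU_\beta^2$.

(i) If $\xi$ is constant, so is $\omega_\beta$. Otherwise, put $v=\xi^2$ and $Y=(v+\xi'^2)^{-1}<1/v$. With expectations taken over $\xi'$,

$$\frac{\partial}{\partial v}\log\omega_\beta=\frac1v-\frac\beta2\cdot\frac{\mathbb EY^{1+\beta/2}}{\mathbb EY^{\beta/2}}>0.$$

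The ratio of moments is nondecreasing in $\beta$ by log-convexity, so this derivative is strictly decreasing in $\beta$. For $\beta_1<\beta_2$, apply Lemma S1 with $f_1=\omega_{\beta_2}$, $f_2=\omega_{\beta_1}$ and $\varphi=\psi$.

(ii) Take $\xi=1$ and put $v=-g_1^2$. For $\beta>0$, the integral used for (10) gives

$$\omega_\beta=C\int_0^\infty t^{\beta/2-1}(1+t\rho_1)^{-1/2}\exp\{-t\rho_0+v\,\psi(t\rho_1)/2\}\,dt.$$

Thus $\partial_v\log\omega_\beta$ is the mean of the increasing function $\psi(t\rho_1)/2$ under the normalized integrand. It is positive and strictly increasing in $\beta$, whereas $\omega_0$ is constant. For $\beta_1<\beta_2$, apply Lemma S1 with $f_1=\omega_{\beta_1}$ and $f_2=\omega_{\beta_2}$.

(iii) Write $\xi^2=\nu/\chi_\nu^2=1+\rho\sigma$. As $\rho\to0$, each fixed absolute moment of $\sigma$, $\xi$ and $1/\xi$ stays bounded. Also, $\mathbb E\sigma=O(\rho)$ and $\operatorname{Var}\sigma\to2/\ell$. With remainders in every fixed $L^q$,

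$$D^2=2+\rho\{\sigma+\sigma'-2+(g_1-g_1')^2\}+O(\rho^2).$$

The bound $D^2\ge(1-\rho)\xi^2$ controls the Taylor remainder of $D^{-\beta}$, so

$$2^{\beta/2}\omega_\beta=1+\rho Y+O(\rho^2),\qquad Y=\Big(1-\frac\beta4\Big)\sigma-\frac\beta4(g_1^2-1).$$

Hence $2^{-\beta/2}\theta_\beta\to c/(1-c)$. Since $\psi''$ is bounded,

$$\operatorname{Var}U_\beta=c^2(1-c)^2\rho^2\operatorname{Var}Y+o(\rho^2),\qquad\operatorname{Var}Y\to\frac18\Big\{\frac{(4-\beta)^2}{\ell}+\beta^2\Big\}.$$

Substitution in (6) proves (7). At $\beta=0,1,2$, the expression in braces equals $16/\ell$, $9/\ell+1$ and $4/\ell+4$. Comparing these values gives the thresholds $5/3$ and $7$.

(iv) For $\gamma>0$, the numbers $a_j(\gamma)$ have the representation (10) up to a common factor, with exponent $\gamma$ and

$$\varphi(t)=\exp(-t\rho_0/2)\prod_{j=1}^m(1+t\rho_j)^{-1/2}.$$

Index $j\ge1$ carries the eigenvalue $\rho_j$, and index 0 carries the eigenvalue 0. Because $0<p_0<1$, the eigenvalue drawn with probabilities $p_j$ is not constant. The proof of Proposition 1(i) then gives $1=B(0)<B(1)<B(2)$.

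At $\gamma=1$, identity (11) becomes $\rho_0\langle t\rangle+\sum_{j=1}^md_j=1$. Since $\langle t\rangle\ge d_1/\rho_1$ and $d_j\ge\rho_jd_1/\rho_1$, we obtain $d_1\le\rho_1$. The Kantorovich bound gives the stated upper bound on $B(1)$.

For $1\le\alpha<2/B(1)$, Theorem 1 gives the limits $2/\alpha$, $B(1)$ and $B(2)$ for the sample covariance, Gini and Kendall portfolios. The second is strictly the smallest. ∎

## References

[1] Markowitz H. Portfolio selection. *The Journal of Finance*, **1952**, *7* (1): 77–91.

[2] Zhu Y D, Shu L. Robust Gini covariance matrix estimation for portfolio selection based on a factor model. *JUSTC*, **2025**, *55* (8): 0806.

[3] Dang X, Sang H, Weatherall L. Gini covariance matrix and its affine equivariant version. *Statistical Papers*, **2019**, *60* (3): 641–666.

[4] El Karoui N. High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: Risk underestimation. *The Annals of Statistics*, **2010**, *38* (6): 3487–3566.

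[5] El Karoui N. On the realized risk of high-dimensional Markowitz portfolios. *SIAM Journal on Financial Mathematics*, **2013**, *4* (1): 737–783.

[6] Yang L, Couillet R, McKay M R. A robust statistics approach to minimum variance portfolio optimization. arXiv:1503.08013, **2015**.

[7] Fonseca X. Decision-aware evaluation of covariance estimators under heavy tails, with application to minimum-variance portfolios. arXiv:2606.27462, **2026**.

[8] Fan J, Liu H, Wang W. Large covariance estimation through elliptical factor models. *The Annals of Statistics*, **2018**, *46* (4): 1383–1414.

[9] Ding Y, Zheng X. Sub-Gaussian high-dimensional covariance matrix estimation under elliptical factor model with $2+\varepsilon$th moment. arXiv:2406.18347, **2024**.

[10] Wu R. Limiting spectral distribution of high-dimensional multivariate Kendall-$\tau$. arXiv:2510.21077, **2025**.

[11] Han F, Liu H. ECA: High-dimensional elliptical component analysis in non-Gaussian distributions. *Journal of the American Statistical Association*, **2018**, *113* (521): 252–268.

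[12] Novikov G. Nearly optimal robust covariance and scatter matrix estimation beyond Gaussians. arXiv:2502.06564, **2025**.

[13] Karlin S, Novikoff A. Generalized convex inequalities. *Pacific Journal of Mathematics*, **1963**, *13* (4): 1251–1279.

[14] Cheng C, Montanari A. Dimension free ridge regression. *The Annals of Statistics*, **2024**, *52* (6): 2879–2912.

[15] Mallinar N, Simon J B, Abedsoltan A, et al. Benign, tempered, or catastrophic: Toward a refined taxonomy of overfitting. In: *Advances in Neural Information Processing Systems 35*, **2022**.

[16] Thrampoulidis C, Oymak S, Hassibi B. Regularized linear regression: A precise analysis of the estimation error. In: *Proceedings of the 28th Conference on Learning Theory*, **2015**: 1683–1709.

[17] Dürre A, Tyler D E, Vogel D. On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. *Statistics & Probability Letters*, **2016**, *111*: 80–85.

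[18] Bingham N H, Goldie C M, Teugels J L. Regular Variation. Cambridge, UK: Cambridge University Press, **1987**.
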